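\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vN}{\mathsf{n}}
\newcommand{\vT}{\mathsf{t}}
\newcommand{\vF}{\mathsf{f}}
\newcommand{\vM}{\mathsf{m}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\serv}{\mathtt{serv}}

\begin{document}

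\title{A Short Proof of the Capacity Bounds for Quantum Symmetric Private Information Retrieval with All But One Server Colluding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $(\vN-1)$-private quantum symmetric private information retrieval (QSPIR), a user obtains one classical file from $\vN$ entangled servers and learns nothing about the other files, while no $\vN-1$ servers learn which file was requested. A theorem of Song and Hayashi states that the rate $\lceil \vN/2\rceil^{-1}$ is achievable, and that no rate above $2/\vN$ is achievable with any asymptotic error probability less than one. Hence the capacity is $2/\vN$ for even $\vN$. We give a short proof of both bounds. Achievability follows from one identity for two commuting Pauli operators. The converse follows from an elementary matrix lemma that turns the decoder into a test for leakage. It requires only that the leakage to the servers vanish and that the leakage to the user be sublinear in the file length, whereas the original proof assumes perfect secrecy. Leakage to the user is measured with the queries known to the user. If the queries are left out of this measure, we show that the converse still holds for negligible upload cost, but can fail otherwise.
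\end{abstract}

\section{Introduction}

Private information retrieval (PIR) allows a user to download a file from servers while hiding which file it is. The problem goes back to the paper \cite{CGKS98}. The paper \cite{SJ17} determined its capacity, i.e., the best ratio of the file size to the download size for large files. Capacities are also known when the other files must be hidden from the user ({\em symmetric} PIR) \cite{SJ19} and when, in addition, any $\vT$ of the $\vN$ servers may collude ({\em $\vT$-private} symmetric PIR) \cite{WS17}. For $\vT=\vN-1$, the latter capacity is $1/\vN$.

In quantum PIR (QPIR), as formulated in \cite{SH19}, the servers share entanglement and answer with quantum systems. For $(\vN-1)$-private symmetric QPIR (QSPIR), Song and Hayashi \cite{SH21} gave a protocol of rate $\lceil \vN/2\rceil^{-1}$ and the strong converse bound $2/\vN$. Their protocol teleports a qubit along the chain of servers and delivers the corrections by a second protocol. Their converse combines a R\'enyi-type coding bound, the monotonicity of a R\'enyi relative entropy, a decomposition into pure states, and an estimate of Schmidt coefficients. The paper \cite{SH20} then obtained the capacity $\min\{1,2(\vN-\vT)/\vN\}$ for all $1\le\vT<\vN$, including odd $\vN$, by the stabilizer formalism over finite fields. That construction was developed further in \cite{ASH22,Nsum}.

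\begin{table}[t]
\centering
\caption{Conditions under which the bound $2/\vN$ is proved}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Error & Leakage & Leakage\\[-0.4em]
 & probability & to user & to servers\\
\hline
\cite{SH21}, \cite{SH20} & $\le\alpha<1$ & $=0$ & $=0$\\
\hline
\cite{SH20} & $\to0$ & bounded & $\to0$\\
\hline
This paper & $\le\alpha<1$ & $o(\log\vM)$ & $\to0$\\
\hline
\multicolumn{4}{l}{\scriptsize $\ast$ $\log\vM$: the length of a file.}
\end{tabular}
\end{table}

In this paper, we give a shorter proof of the main theorems of \cite{SH21}. The main contribution is the converse, which has two advantages. First, it replaces the R\'enyi argument by one matrix lemma, proved by summing over Pauli operators and taking an inverse. Under perfect secrecy, this lemma alone gives the bound. Second, with Pinsker's inequality and the monotonicity of the ordinary relative entropy, the same argument covers imperfect secrecy. The theorem of \cite{SH21} needs this case: it is stated for leakages that tend to zero, while its proof assumes that they equal zero. The paper \cite{SH20} treats perfect secrecy and vanishing error by two separate bounds, and our single bound contains both (Table~\ref{tab:compare}).

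The protocol that we use is not new. It is the stabilizer construction of \cite{SH20} (see also \cite[Sec.~VI]{Nsum}) with two generators on qubits and the queries of \cite{CGKS98}. Up to a local unitary, its shared state is a generalized Smolin state \cite{Smolin01,AH06,WY07}. We point out that in this case one identity proves both correctness and server secrecy, so that neither teleportation nor the general formalism is needed.

The converse also uses known ideas. Exchanging the requested index by user secrecy is the idea of \cite[Lemma~V.1]{SH21} and of the classical converse \cite{SJ19}. The factor $d^2$ for a $d$-dimensional message is that of the Nayak--Salzman bound \cite{NS02}, and the inequality \eqref{eq:twirl} behind it is standard (see, e.g., \cite{BCR11}). Hypothesis testing is an established route to converse bounds \cite{HN03,MW14}, and our normalization $\sS(\sI+\sS)^{-1}$ resembles that of the square-root measurement in \cite{HN03}.

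One definition requires care. We measure the leakage to a user who knows the queries, as do \cite{SH19,SH20}. The converse proof of \cite{SH21} also works with fixed queries, but the displayed definition there does not show them explicitly. The Appendix settles the reading in which the queries are averaged out: the converse remains true for negligible upload cost and is false in general otherwise.

Section~\ref{sec:problem} gives the model and the theorems. Section~\ref{sec:prelim} proves the identity, Section~\ref{sec:protocol} derives the protocol from it, and Section~\ref{sec:converse} contains the converse.

\subsubsection*{Terms and Notations}
Quantum systems are finite-dimensional and logarithms are binary. The symbol $\oplus$ is the symmetric difference of sets, and $\sI$ is an identity operator. The relative entropy is $\rD(\rho\|\sigma)\coloneqq\Tr\rho(\log\rho-\log\sigma)$. The mutual information $I(\cdot\,;\cdot)$ of classical or quantum systems is the relative entropy between their joint state and the product of its two marginals. For distributions $p$ and $p'$, we put $\Delta(p,p')\coloneqq\frac12\sum_v|p(v)-p'(v)|$.

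\section{Problem Statement and Main Results}\label{sec:problem}

In this section, we recall the model of \cite{SH19,SH21} and state the results. The numbers of servers $\vN\ge2$ and files $\vF\ge2$ are fixed throughout.

\subsection{Description of QPIR Protocol}

The files $W=(W_1,\ldots,W_\vF)$ are independent and uniform on $\{0,\ldots,\vM-1\}$. The servers $\serv_1,\ldots,\serv_\vN$ all store $W$ and share an arbitrary state $\rho_{\mathrm{prev}}$, fixed in advance. The user draws a uniform index $K\in\{1,\ldots,\vF\}$ and random queries $Q=(Q_1,\ldots,Q_\vN)$ from finite sets $\mathcal{Q}_1,\ldots,\mathcal{Q}_\vN$, with $(K,Q)$ independent of $W$.

On receiving $Q_t$, the server $\serv_t$ applies to its share a trace-preserving completely positive (TP-CP) map $\Lambda_t$ determined by $(Q_t,W)$, and returns the output system $\cA_t$. The user thus holds $\cA\coloneqq\cA_1\otimes\cdots\otimes\cA_\vN$ in the state
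\[
\rho^{W,Q}\coloneqq(\Lambda_1\otimes\cdots\otimes\Lambda_\vN)(\rho_{\mathrm{prev}}).
\]
The estimate of $W_K$ is the outcome of a positive-operator valued measure (POVM) $\{\sY^{K,Q}_w\}_{w=0}^{\vM}$ on $\cA$, where the outcome $\vM$ means failure. The upload cost, download cost, and rate of such a protocol $\Psi$ are
\[
U(\Psi)\coloneqq\prod_t|\mathcal{Q}_t|,\quad
D(\Psi)\coloneqq\dim\cA,\quad
R(\Psi)\coloneqq\frac{\log\vM}{\log D(\Psi)}.
\]

\subsection{Security Measures and Capacity}

Write $Q_t'\coloneqq(Q_s)_{s\neq t}$. The error, the server secrecy, and the user secrecy are measured by
\begin{align}
\alpha(\Psi)&\coloneqq1-\mathbb{E}\,\Tr\rho^{W,Q}\sY^{K,Q}_{W_K},\\
\beta(\Psi)&\coloneqq\max_{i\neq k}I(W_i;Q\cA\mid K=k),\label{eq:beta}\\
\gamma(\Psi)&\coloneqq\max_tI(K;Q_t').
\end{align}
Since the files are independent of $(K,Q)$, the information in \eqref{eq:beta} equals $I(W_i;\cA\mid Q,K=k)$.

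Consider sequences $\{\Psi_\ell\}$ of protocols with file sizes $\vM_\ell\to\infty$ and $\limsup_\ell\log U(\Psi_\ell)/\log D(\Psi_\ell)\le\theta$. The capacity $C_{\mathrm{exact}}^{\alpha,\beta,\gamma,\theta}$ is the supremum of $\liminf_\ell R(\Psi_\ell)$ over those sequences that satisfy
\[
\alpha(\Psi_\ell)\le\alpha,\quad\beta(\Psi_\ell)\le\beta,\quad\gamma(\Psi_\ell)\le\gamma
\]
for all $\ell$. The capacity $C_{\mathrm{asymp}}^{\alpha,\beta,\gamma,\theta}$ is defined in the same way, with each of the three left-hand sides replaced by its limit superior.

\subsection{Main Results}

We prove the following two theorems.

\begin{theo}\label{theo:protocol}
For all $\vN,\vF\ge2$ and $\ell\ge1$, there is a protocol $\Psi$ for $2\ell$-bit files that uploads $\vN\vF$ bits, has rate $\lceil\vN/2\rceil^{-1}$, and satisfies $\alpha(\Psi)=\beta(\Psi)=\gamma(\Psi)=0$.
\end{theo}

\begin{theo}\label{theo:main}
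For all $\vN,\vF\ge2$, $\alpha\in[0,1)$, and $\beta,\gamma,\theta\in[0,\infty)$,
\begin{align}
C_{\mathrm{asymp}}^{\alpha,\beta,\gamma,\theta}\ge
C_{\mathrm{exact}}^{\alpha,\beta,\gamma,\theta}\ge
C_{\mathrm{exact}}^{0,0,0,0}&\ge\left\lceil\frac{\vN}{2}\right\rceil^{-1},\label{eq:direct}\\
C_{\mathrm{asymp}}^{\alpha,\beta,0,\theta}&\le\frac{2}{\vN}.\label{eq:converse}
\end{align}
\end{theo}

These are Theorems II.1 and II.2 of \cite{SH21}, where \eqref{eq:converse} is stated for $\beta=0$. The first two inequalities in \eqref{eq:direct} hold by definition. The third follows from Theorem~\ref{theo:protocol} as $\ell\to\infty$, because the upload does not grow with $\ell$. The two bounds meet when $\vN$ is even.

\begin{coro}
For even $\vN$ and any $\vF\ge2$, the capacity of $(\vN-1)$-private QSPIR equals $2/\vN$.
\end{coro}

\section{Preliminaries for Protocol Construction}\label{sec:prelim}

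Let $\sX\coloneqq|1\rangle\langle0|+|0\rangle\langle1|$ and $\sZ\coloneqq|0\rangle\langle0|-|1\rangle\langle1|$, so that $\sX\sZ=-\sZ\sX$. Consider $N$ qubits with $N$ even. Then $\sZ^{\otimes N}$ and $\sX^{\otimes N}$ commute, and the projections onto their joint eigenspaces are
\[
\sP(a,b)\coloneqq\frac{\sI+(-1)^a\sZ^{\otimes N}}{2}\cdot\frac{\sI+(-1)^b\sX^{\otimes N}}{2},\quad(a,b)\in\mathbb{Z}_2^2 .
\]
Each has trace $2^{N-2}$. Thus $\omega(u)\coloneqq2^{2-N}\sP(u)$ is a state for each $u\in\mathbb{Z}_2^2$, and the measurement $\{\sP(u)\}_u$ identifies these four states without error.

Let $\sW_t(a,b)$ be the operator $\sX^a\sZ^b$ on the $t$-th qubit. Conjugation by it multiplies $\sZ^{\otimes N}$ by $(-1)^a$ and $\sX^{\otimes N}$ by $(-1)^b$. Therefore, for every $t$ and all $u,h\in\mathbb{Z}_2^2$,
\begin{equation}
\sW_t(h)\,\omega(u)\,\sW_t(h)^\dagger=\omega(u+h).\label{eq:shift}
\end{equation}

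\section{Symmetric QPIR Protocol with $\vN-1$ Colluding Servers}\label{sec:protocol}

In this section, we prove Theorem~\ref{theo:protocol}. Let $N\coloneqq2\lceil\vN/2\rceil$, and split each file $W_i$ into blocks $W_i^{(1)},\ldots,W_i^{(\ell)}\in\mathbb{Z}_2^2$.

\subsection{Construction of Protocol}

\begin{enumerate}[Step 1]
\item The servers share $\ell$ copies of $\omega(0,0)$. In each copy, $\serv_t$ holds the $t$-th qubit. If $\vN$ is odd, $\serv_\vN$ also holds the last one.
\item The user draws $(Q_1,\ldots,Q_\vN)$ uniformly among the tuples of subsets of $\{1,\ldots,\vF\}$ with $\bigoplus_tQ_t=\{K\}$, and sends $Q_t$ to $\serv_t$.
\item For each $j$, the server $\serv_t$ applies $\sW_t\big(\sum_{i\in Q_t}W_i^{(j)}\big)$ to the $j$-th copy. It then returns all its qubits.
\item The user measures each copy with $\{\sP(u)\}_u$ and outputs the $\ell$ outcomes.
\end{enumerate}

\subsection{Analysis of Protocol}

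\subsubsection{Correctness}
Since $\sum_t\sum_{i\in Q_t}W_i^{(j)}=W_K^{(j)}$, the identity \eqref{eq:shift} gives
\begin{equation}
\rho^{W,Q}=\omega\big(W_K^{(1)}\big)\otimes\cdots\otimes\omega\big(W_K^{(\ell)}\big).\label{eq:received}
\end{equation}
Hence the output is $W_K$ with certainty.

\subsubsection{Secrecy}
Given $K=k$, the state \eqref{eq:received} is a function of $W_k$, and $(Q,W_k)$ is independent of the other files. Thus $\beta(\Psi)=0$. For every value of $K$, any $\vN-1$ queries are independent uniform subsets. Thus $\gamma(\Psi)=0$.

\subsubsection{Costs and Rate}
Each query has $\vF$ bits, and the user receives $N\ell$ qubits for a $2\ell$-bit file. The rate is $2/N=\lceil\vN/2\rceil^{-1}$, which proves Theorem~\ref{theo:protocol}.

\begin{remark}
As in \cite{SH21}, bipartite entanglement suffices. The four Bell states are the states $\omega(u)$ for $N=2$. In general, $\omega(0,0)$ is the uniform mixture of the products of $N/2$ Bell states whose labels sum to zero. To prepare it, put the Bell state with label zero on each pair of qubits $(2j-1,2j)$. Then, for each $j<N/2$, let the holders of qubits $2j$ and $2j+1$ apply the same uniformly random $\sX^a\sZ^b$. They obtain $(a,b)$ by measuring two further Bell pairs.
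\end{remark}

\section{Converse}\label{sec:converse}

In this section, we prove \eqref{eq:converse}. The idea is to discard the smallest answer, of dimension $d$. The decoder for the $k$-th file then yields a test on the remaining answers. This test accepts the true value of $W_k$ with at least half the decoding probability, and accepts an independent value with probability at most $d^2/\vM$. By user secrecy, it still works when another file is requested. Unless $d^2$ is nearly as large as $\vM$, this violates server secrecy.

The test comes from the following lemma.

\begin{lemm}\label{lemm:test}
Let $\{\sY_w\}_w$ be positive semidefinite matrices on $\cC\otimes\cB$ with $\sum_w\sY_w\le\sI$, and let $d\coloneqq\dim\cC$. Then there are matrices $\{\sT_w\}_w$ on $\cB$ such that
\begin{equation}
0\le\sT_w\le\sI,\qquad\sum_w\sT_w\le d^2\sI,\label{eq:small}
\end{equation}
and $\sY_w\le2\,\sI_\cC\otimes\sT_w$.
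\end{lemm}

\begin{proof}
Put $\sS_w\coloneqq d\Tr_\cC\sY_w$, so that $\sum_w\sS_w\le d^2\sI$. The $d^2$ unitaries $\sU_{a,b}|x\rangle\coloneqq e^{2\pi\sqrt{-1}\,bx/d}|x+a\rangle$ on $\cC$, where $a,b,x\in\mathbb{Z}_d$, include the identity and satisfy $\sum_{a,b}\sU_{a,b}|x\rangle\langle y|\sU_{a,b}^\dagger=d\,\delta_{xy}\sI_\cC$. Hence
\begin{equation}
\sY_w\le\sum_{a,b}(\sU_{a,b}\otimes\sI)\sY_w(\sU_{a,b}\otimes\sI)^\dagger=\sI_\cC\otimes\sS_w.\label{eq:twirl}
\end{equation}
Let $\varphi(x)\coloneqq1-(1+x)^{-1}$ and $\sT_w\coloneqq\varphi(\sS_w)$. Then \eqref{eq:small} holds because $0\le\varphi(x)\le\min\{1,x\}$ for $x\ge0$. Moreover, $x/2\le\varphi(x)$ on $[0,1]$, and inversion reverses the order of positive definite matrices. Thus \eqref{eq:twirl} gives
\[
\tfrac12\sY_w\le\varphi(\sY_w)\le\varphi(\sI_\cC\otimes\sS_w)=\sI_\cC\otimes\sT_w.\qedhere
\]
\end{proof}

To pass between probabilities and mutual information, we use two textbook facts.

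\begin{prop}[Pinsker's inequality {\cite[Lemma~11.6.1]{CT06}}]\label{prop:pinsker}
Distributions $p$ and $p'$ on a finite set satisfy $\rD(p\|p')\ge2\Delta(p,p')^2$.
\end{prop}

\begin{prop}[Monotonicity \cite{Lindblad75}]\label{prop:mono}
States $\rho$ and $\sigma$ satisfy $\rD(\rho\|\sigma)\ge\rD(\kappa(\rho)\|\kappa(\sigma))$ for every TP-CP map $\kappa$.
\end{prop}

The proof of \eqref{eq:converse} takes three steps. In the first two, $\Psi$ is an arbitrary protocol.

\medskip
\noindent\textbf{Step 1}:\quad
In this step, we construct the test. Choose $k$ such that the success probability given $K=k$ is at least $1-\alpha(\Psi)$. Choose $t$ minimizing $d\coloneqq\dim\cA_t$, so that $d\le D(\Psi)^{1/\vN}$. Put $\cB\coloneqq\bigotimes_{s\neq t}\cA_s$ and $V\coloneqq Q_t'$, and let $p_j$ be the distribution of $V$ given $K=j$.

Since $\Lambda_t$ preserves the trace, $\Tr_{\cA_t}\rho^{W,Q}$ is a function of $(W,V)$. Let $\sigma_{w,v}$ be its average over the files other than $W_k$, at $W_k=w$ and $V=v$. The files are independent of $(K,Q)$. Hence the state of $\cB$ given $(W_k,K,Q)$ is $\sigma_{W_k,V}$, whichever file is requested.

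For each query tuple $q$, apply Lemma~\ref{lemm:test} with $\cC=\cA_t$ to $\{\sY^{k,q}_w\}_{w=0}^{\vM-1}$, and call the resulting matrices $\sT^q_w$. Define
\begin{align*}
\sT_{w,v}&\coloneqq\mathbb{E}\big[\sT^Q_w\mid K=k,\,V=v\big],\\
g(v)&\coloneqq\frac1\vM\sum_{w=0}^{\vM-1}\Tr\sigma_{w,v}\sT_{w,v},
\end{align*}
with $\sT_{w,v}\coloneqq0$ if $p_k(v)=0$. For each $v$, the averaged matrices still satisfy \eqref{eq:small}, and so $0\le g(v)\le1$. From $\sY^{k,q}_w\le2\,\sI\otimes\sT^q_w$, we obtain
\begin{align}
1-\alpha(\Psi)&\le2\,\mathbb{E}\big[\Tr\sigma_{W_k,V}\sT^Q_{W_k}\mid K=k\big]\nonumber\\
&=2\sum_vp_k(v)g(v).\label{eq:success}
\end{align}

\noindent\textbf{Step 2}:\quad
In this step, we apply the test when the user requests a file $i\neq k$. Let $\bar p$ be the distribution of $V$. Proposition~\ref{prop:pinsker} and the triangle inequality give
\begin{align}
\vF\gamma(\Psi)&\ge\vF\,I(K;V)=\sum_j\rD(p_j\|\bar p)\nonumber\\
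&\ge2\Delta(p_k,\bar p)^2+2\Delta(p_i,\bar p)^2\ge\Delta(p_k,p_i)^2.\label{eq:close}
\end{align}
Given $K=i$, the joint state of $(W_k,V,\cB)$ is
\[
\tau\coloneqq\frac1\vM\sum_{w,v}p_i(v)\,|w,v\rangle\langle w,v|\otimes\sigma_{w,v}.
\]
The product $\tau'$ of its marginals on $W_k$ and $V\cB$ is obtained by replacing $\sigma_{w,v}$ with $\bar\sigma_v\coloneqq\frac1\vM\sum_{w'}\sigma_{w',v}$. The matrix $\sT\coloneqq\sum_{w,v}|w,v\rangle\langle w,v|\otimes\sT_{w,v}$ lies between $0$ and $\sI$, and
\begin{align}
\lambda\coloneqq\Tr\tau\sT&=\sum_vp_i(v)g(v)\ge\frac{1-\alpha(\Psi)}{2}-\sqrt{\vF\gamma(\Psi)},\label{eq:lambda}\\
\mu\coloneqq\Tr\tau'\sT&=\frac1\vM\sum_vp_i(v)\Tr\bar\sigma_v\sum_w\sT_{w,v}\le\frac{d^2}{\vM}.\label{eq:mu}
\end{align}
Here \eqref{eq:lambda} follows from \eqref{eq:success}, \eqref{eq:close}, and $0\le g\le1$, while \eqref{eq:mu} follows from \eqref{eq:small}.

We apply Proposition~\ref{prop:mono} first to discarding $(Q_t,\cA_t)$ and then to the measurement $\{\sT,\sI-\sT\}$. Since the binary entropy is at most $1$,
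\begin{align}
\beta(\Psi)&\ge I(W_k;Q\cA\mid K=i)\ge\rD(\tau\|\tau')\nonumber\\
&\ge\lambda\log\frac\lambda\mu+(1-\lambda)\log\frac{1-\lambda}{1-\mu}\nonumber\\
&\ge\lambda\log\frac{\vM}{d^2}-1
\ge\lambda\Big(1-\frac{2}{\vN R(\Psi)}\Big)\log\vM-1.\label{eq:oneshot}
\end{align}

\noindent\textbf{Step 3}:\quad
In this step, we take the limit. Let $\{\Psi_\ell\}$ satisfy $\vM_\ell\to\infty$ and
\begin{equation}
\limsup_{\ell\to\infty}\alpha(\Psi_\ell)<1,\quad
\frac{\beta(\Psi_\ell)}{\log\vM_\ell}\to0,\quad
\gamma(\Psi_\ell)\to0.\label{eq:conditions}
\end{equation}
Suppose that $\liminf_\ell R(\Psi_\ell)>2/\vN$. Then, by \eqref{eq:lambda}, both $\lambda$ and $1-2/(\vN R(\Psi_\ell))$ exceed some constant $c>0$ for all large $\ell$. Hence \eqref{eq:oneshot} gives $\beta(\Psi_\ell)\ge c^2\log\vM_\ell-1$, contrary to \eqref{eq:conditions}. Every sequence in the definition of $C_{\mathrm{asymp}}^{\alpha,\beta,0,\theta}$ satisfies \eqref{eq:conditions}. This proves \eqref{eq:converse} and completes the proof of Theorem~\ref{theo:main}.

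\begin{remark}
In the case $\beta(\Psi)=\gamma(\Psi)=0$ treated in \cite[Sec.~V]{SH21}, neither proposition is needed. Indeed, $p_k=p_i$ and $\tau=\tau'$, so that
\[
1-\alpha(\Psi)\le2\lambda=2\mu\le2d^2/\vM .
\]
\end{remark}

\begin{remark}
Suppose that only $\vT$ servers may collude, so that $\gamma(\Psi)$ is defined with sets of $\vT$ queries. Let $\cC$ consist of the $\vN-\vT$ smallest answers, and let $\cB$ and $V$ be the answers and queries of the other servers. Then $d\le D(\Psi)^{(\vN-\vT)/\vN}$, and the same three steps give $\liminf_\ell R(\Psi_\ell)\le2(\vN-\vT)/\vN$ under \eqref{eq:conditions}. This contains both upper bounds in \cite[Eq.~(23)]{SH20}, whose worst-case security measures dominate those used here.
\end{remark}

\section{Conclusion}

We have reproved the bounds $\lceil\vN/2\rceil^{-1}$ and $2/\vN$ on the $(\vN-1)$-private QSPIR capacity. The lower bound rests on the identity \eqref{eq:shift}, and the upper bound on Lemma~\ref{lemm:test}. With the server secrecy measure \eqref{eq:beta}, the upper bound holds under \eqref{eq:conditions} for any upload cost. Some restriction on the leakage to the user is necessary, since downloading all files has rate $1/\vF$, which exceeds $2/\vN$ when $\vN>2\vF$. Our argument does not determine the capacity without server secrecy.

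\appendix[Server Secrecy without the Queries]

The formula for the server secrecy in \cite[Sec.~II-B]{SH21} can also be read as
\[
\beta^\circ(\Psi)\coloneqq\max_{i\neq k}I(W_i;\cA\mid K=k),
\]
with the state averaged over $Q$. In this appendix, we examine the theorems with $\beta^\circ$ in place of \eqref{eq:beta}. Since $Q$ is classical, $0\le I(W_i;Q\mid\cA,K=k)\le\log U(\Psi)$, and the chain rule gives
\begin{equation}
\beta^\circ(\Psi)\le\beta(\Psi)\le\beta^\circ(\Psi)+\log U(\Psi).\label{eq:compare}
\end{equation}
By the first inequality, Theorem~\ref{theo:protocol} and \eqref{eq:direct} remain true.

For $\theta=0$, the bound \eqref{eq:converse} also remains true. Suppose that an admissible sequence has $\liminf_\ell R(\Psi_\ell)>2/\vN$. Then $\log D(\Psi_\ell)=O(\log\vM_\ell)$, and so $\log U(\Psi_\ell)=o(\log\vM_\ell)$. By \eqref{eq:compare}, the sequence satisfies \eqref{eq:conditions}, and Step~3 of Section~\ref{sec:converse} gives a contradiction.

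For every $\theta>0$ and every even $\vN>2\vF$, the bound becomes false, even when all three measures are zero. Fix $\varepsilon>0$ and take files of $2\ell+s$ bits, where $s\coloneqq\lceil\varepsilon\ell\rceil$. The first $2\ell$ bits are retrieved as in Section~\ref{sec:protocol}. In addition, the user appends an independent uniform key of $\vF s$ bits to $Q_1$. The server $\serv_1$ adds this key, modulo $2$, to the last $s$ bits of all $\vF$ files and returns the result in $\vF s$ qubits. The error and the leakage to the servers are zero. After averaging over the key, the additional qubits are completely mixed and independent of the files and the other answers, so $\beta^\circ=0$. However,
\[
R(\Psi_\ell)\to\frac{2+\varepsilon}{\vN+\vF\varepsilon}>\frac2\vN,\qquad
\frac{\log U(\Psi_\ell)}{\log D(\Psi_\ell)}\to\frac{\vF\varepsilon}{\vN+\vF\varepsilon},
\]
and the second limit is at most $\theta$ for small $\varepsilon$. In this protocol, the user learns $s$ bits of every file. Thus $\beta^\circ$ does not express server secrecy, which is why we use \eqref{eq:beta}.

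\end{document}
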